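# Optimal Communication for One-Shot Geometric-Average Fusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geometric-average fusion combines local densities $p_1,\dots,p_M$ into $Z^{-1}\prod_m p_m^{c_m}$. Particle methods for this rule are known to be consistent. This article determines the communication needed for a prescribed accuracy when each agent sends one message, all parties share a random seed, and local computation is unrestricted. Let $\epsilon\le1/9$ and $\zeta\le1/2$. Over all densities with $Z\ge\zeta$, estimating $Z$ with relative error $\epsilon$ requires of the order of $\zeta^{-1/c_m}\epsilon^{-\max\{2,1/c_m\}}$ bits from agent $m$, and one protocol attains all $M$ bounds together. The same holds for estimating, within $\epsilon$, the fused mean of a worst-case $[0,1]$-valued test function known to the agents. The constants depend only on the weights. There is no logarithmic gap, and neither dimension nor smoothness enters. In particular, the least credible agent needs the longest message. For equal weights and $e^{\beta M}$ bits per agent, the optimal worst-case absolute error in $Z$ converges to $e^{-\beta}/2$ as $M\to\infty$.**

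***Index Terms*—Information fusion, importance sampling, communication complexity, coordinated sampling, lower bounds.**

## I. Introduction

The geometric-average fusion (GAF) rule extends covariance intersection to non-Gaussian densities [2], [3]. Such densities usually have no short description, so the agents must send summaries to the fusion center. Saucan, Elvira, Varshney, and Win [1] proposed particle GAF (PGAF), in which the center smooths weighted particle sets with a kernel and applies importance sampling to their geometric average. They proved asymptotic unbiasedness and consistency. They also list low communication among the advantages of PGAF, but do not relate communication to accuracy. For related methods that multiply densities from independent samples, the known rates deteriorate with the dimension [4], [5].

The closest work on communication is by Andoni, Błasiok, and Filtser [6]. One party holds a unit vector of $\ell_p^n$ and sends a message to a second party, who holds a unit vector of the dual space. To estimate the inner product within $\epsilon$, they show that $O(\epsilon^{-\max\{2,p\}}\log(n/\epsilon))$ bits suffice, and that $\Omega(\epsilon^{-\max\{2,p\}})$ bits are necessary for large $n$. For $p=2$, random projections avoid the logarithm [7]. With $p=1/c_1$, this corresponds to estimating $Z$ with absolute error when there are two agents and the center knows the second density. Related work treats set intersections [8], expectations that are linear in each party's distribution [9], and a two-party geometric-mean sampler for protocol compression [10].

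In this work, we show that the cost of one-shot fusion for an agent of weight $c$ is

$$B^\star(c)\triangleq\zeta^{-1/c}\,\epsilon^{-\max\{2,\,1/c\}},\tag{1}$$

where $\epsilon$ is the accuracy and $\zeta$ is a lower bound on $Z$. All results allow a shared seed and unrestricted local computation.

1. *Lower bound:* every method needs of the order of $B^\star(c_m)$ bits from agent $m$, even if the center knows all the other densities.
2. *Particles:* a kernel-free method reaches this accuracy with of the order of $B^\star(c_m)$ particles from agent $m$. Its unnormalized estimator is exactly unbiased.
3. *Bits:* for $Z$, or for a test function known to the agents, a bounded average number of bits per particle suffices. This matches the lower bound for all agents at once.
4. *Many agents:* for equal weights, we find the exact limiting tradeoff between message length and absolute error in $Z$.

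The exponent of $\epsilon$ in (1) is that of [6]. We go beyond [6] by removing the logarithm, by treating any number of agents with separately optimal budgets and a center that knows none of the inputs, and by finding the dependence on $\zeta$. For $c>1/2$, that dependence is smaller than the $\zeta^{-2}$ implied by absolute-error bounds.

Several ingredients are borrowed. They are coordinated sampling with inverse-probability weights [11], [12], its Poisson process form [13], hashed membership tests [14], correction for hash collisions [15], sign projections [7], and the majority reduction from the index problem [16].

Sections II–IV give the notation, the model, and the objective. Section V describes the methods, Section VI states the results, and Section VII discusses implementation. The proofs are in the Appendix.

## II. Notation

Integrals are with respect to Lebesgue measure, and $\mathbb N_1^M\triangleq\{1,\dots,M\}$. The cardinality of a set is $\#\mathcal A$. The all-ones vector is $\mathbf 1$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or $L^2$ inner product and norm. Unless stated otherwise, the constants in $O(\cdot)$ and $\lesssim$ depend only on the weight vector $\boldsymbol c=(c_1,\dots,c_M)$.

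## III. System Model

There are $M\ge2$ agents with publicly known weights $c_m\in(0,1)$ that sum to one. Agent $m$ knows a probability density $p_m$ on $\mathbb R^d$, which need only be measurable. For a measurable test function $\varphi:\mathbb R^d\to[0,1]$, define

$$G\triangleq\prod_{m=1}^Mp_m^{c_m},\qquad Z(\varphi)\triangleq\int\varphi G,\qquad Z\triangleq Z(1),\qquad F(\varphi)\triangleq\frac{Z(\varphi)}Z .$$

Thus $F(\varphi)$ is the fused mean estimated in [1]. For a nonempty set $S$ of agents, let

$$c_S\triangleq\sum_{m\in S}c_m,\qquad g_S\triangleq\prod_{m\in S}p_m^{c_m/c_S}.$$

Hölder's inequality gives $\int g_S\le1$.

The agents and the center share a *seed*, that is, a random object independent of the densities. In a *one-shot protocol*, agent $m$ sends a string of $B_m$ bits computed from $p_m$, $\varphi$, and the seed. The center computes its output from the messages, $\varphi$, and the seed. Private randomness can be made part of the seed, so the model covers PGAF with particles sent at finite precision.

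## IV. Objective Statement

A protocol is *$(\epsilon,\zeta)$-accurate for $Z$* if

$$\mathbb P\{|\hat Z-Z|\le\epsilon Z\}\ge2/3$$

for all densities with $Z\ge\zeta$. It is *$(\epsilon,\zeta)$-accurate for $F(\varphi)$* if

$$\mathbb P\{|\hat F-F(\varphi)|\le\epsilon\}\ge2/3$$

for the same densities. The objective is to find, up to constant factors, all budgets $(B_1,\dots,B_M)$ that admit accurate protocols.

There are two challenges in attaining the optimum. First, independent particle sets have no common points, which is why PGAF needs a kernel. Second, even when common points exist, naming a particle uniquely costs a logarithmic number of bits. Most particles must therefore be sent under ambiguous names.

## V. Coordinated Fusion Elements and Methods

### A. The Common Particle Source

The seed contains a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$, whose points carry independent random marks. The *rank* of a point $\xi=(\boldsymbol x,t)$ at agent $m$ is

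$$r_m(\xi)\triangleq t/p_m(\boldsymbol x)\in(0,\infty].$$

The number of points of rank at most $N$ is Poisson with mean $N$.

### B. Sampling and Weighting

Given a budget $N_m$, agent $m$ sends its points of rank at most $N_m$, together with the values of $p_m$ at these points. The center retains the points received from every agent.

It is useful to allow further thinning. Let $\mathcal S$ be a family of nonempty sets of agents that contains all singletons, with budgets $N_S>0$. Put $T\triangleq\min_{S\in\mathcal S}N_Sg_S$, which is positive exactly where $G$ is. The retained points are those with $t\le T(\boldsymbol x)$, and their weight is $w\triangleq G/T$. The estimators are

$$\hat Z(\varphi)\triangleq\sum_{\xi:\,t\le T(\boldsymbol x)}\varphi(\boldsymbol x)w(\boldsymbol x),\qquad\hat F(\varphi)\triangleq\frac{\hat Z(\varphi)}{\hat Z(1)},\tag{2}$$

with $0/0=0$. In this method, the agents need not know $\varphi$.

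### C. Reduction to Set Intersections

We next remove the real-valued weights. Let

$$\delta\triangleq\epsilon\zeta,\quad\Lambda\triangleq\log_2(1/\delta),\quad K_m\triangleq\lceil\log_2B^\star(c_m)\rceil,\quad K_0\triangleq\log_2B^\star(1).$$

Note that $\Lambda\le K_m\lesssim\Lambda$ for small $\delta$.

The *level* of a point of finite rank is $j_m(\xi)\triangleq\lceil\log_2r_m(\xi)\rceil$. Using independent marks, agent $m$ *keeps* the point with probability $(2^{j_m-1}/r_m)^{c_m}$. For agent 1, this probability is multiplied by $\varphi(\boldsymbol x)$. Let $\mathcal A_{m,j}$ be the set of points of level $j$ kept by agent $m$. Its size is Poisson with mean at most $2^{j-1}$.

For $\boldsymbol j\in\mathbb Z^M$, define

$$I_{\boldsymbol j}\triangleq\#\bigcap_m\mathcal A_{m,j_m},\qquad\omega_{\boldsymbol j}\triangleq\frac2{\ln2}\,2^{-\langle\boldsymbol c,\boldsymbol j\rangle}.$$

Call $\boldsymbol j+\mathbb Z\mathbf 1$ the *orbit* of $\boldsymbol j$. Let $\mathcal J$ contain, from each orbit, the largest vector satisfying

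$$j_m\le K_m\ \text{ for all }m,\qquad\langle\boldsymbol c,\boldsymbol j\rangle\le K_0.\tag{3}$$

The center will approximate $X\triangleq\sum_{\boldsymbol j\in\mathcal J}\omega_{\boldsymbol j}I_{\boldsymbol j}$.

### D. Encoding and Decoding

Each point carries a uniform random *label* of $\lceil C_0\Lambda\rceil$ bits. Here $C_0$ and the integer $D$ below are sufficiently large constants. Let $J\triangleq\lceil\log_2\Lambda\rceil$. Agent $m$ treats its levels in two ways.

- *Listed levels, $j\le K_m-J$.* The agent sends the label and level of each point of $\mathcal A_{m,j}$.
- *Hashed levels, $j=K_m-i$ with $0\le i<J$.* The seed provides an independent uniformly random function $h_{m,j}$ from labels to a set of size $2^{j+1+Di}$. The agent sends only the image $h_{m,j}(\mathcal A_{m,j})$. Let $\pi_{m,j}$ be the fraction of the range that this image covers.

Let $\mathcal U$ be the set of points listed by at least one agent. For $\xi\in\mathcal U$, the center forms

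$$Y_{m,j}(\xi)\triangleq\begin{cases}\mathbb 1\{\xi\in\mathcal A_{m,j}\},&j\text{ listed},\\[4pt]\dfrac{\mathbb 1\{h_{m,j}(\xi)\in h_{m,j}(\mathcal A_{m,j})\}-\pi_{m,j}}{1-\pi_{m,j}},&j\text{ hashed}.\end{cases}$$

It then outputs

$$\hat X\triangleq\sum_{\boldsymbol j\in\mathcal J}\omega_{\boldsymbol j}\hat I_{\boldsymbol j},\qquad\hat I_{\boldsymbol j}\triangleq\sum_{\xi\in\mathcal U}\prod_mY_{m,j_m}(\xi).\tag{4}$$

An agent whose message would exceed its budget sends a default string. If some weight equals $1/2$, the protocol needs a modification, which is given in the Appendix.

## VI. Communication Results

*Theorem VI.1 (Lower bound):* Let $0<\epsilon\le1/9$, $0<\zeta\le1/2$, and $d\ge1$. Suppose that a one-shot protocol is $(\epsilon,\zeta)$-accurate either for $Z$, or for $F(\varphi)$ where $\varphi$ equals zero on some ball and one on another. Then every nonempty proper subset $S$ of agents satisfies

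$$\sum_{m\in S}B_m\ge\frac{8^{-1/c_S}}{1500}\,B^\star(c_S).\tag{5}$$

This remains true if the agents in $S$ encode jointly, the center knows all other densities, and all densities are infinitely differentiable with compact support. □

*Remark 1:* With equal weights, $\zeta=1/2$, and $\epsilon=1/10$, each agent must send at least $2.5^M/1500$ bits. The hard instances satisfy assumptions A.3(a)–(c) of [1] with a fixed uniform proposal. Hence the bound applies to every PGAF method.

*Theorem VI.2 (Coordinated particles):* For arbitrary densities with $Z>0$, define

$$\Delta\triangleq\sum_{S\in\mathcal S}\big(Z^{1/c_S}N_S\big)^{-\min\{c_S,1/2\}}.$$

The estimators (2) satisfy

$$\mathbb E\hat Z(\varphi)=Z(\varphi),\qquad\mathbb E|\hat Z(\varphi)-Z(\varphi)|\le3Z\Delta,\qquad\mathbb E|\hat F(\varphi)-F(\varphi)|\le6\Delta.$$

In particular, $\Delta\le\epsilon\,\#\mathcal S$ if $Z\ge\zeta$ and $N_S\ge B^\star(c_S)$ for all $S\in\mathcal S$. □

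*Theorem VI.3 (Matching upper bound in bits):* For every weight vector $\boldsymbol c$ there is a constant $C(\boldsymbol c)$ with the following property. For all $d$, all $\varphi$, and all $\epsilon,\zeta\in(0,1)$, there is a one-shot protocol that is $(\epsilon,\zeta)$-accurate for both $Z$ and $F(\varphi)$ and has

$$B_m\le C(\boldsymbol c)\,B^\star(c_m)\qquad\text{for all }m\in\mathbb N_1^M.$$

□

*Remark 2:* Theorem VI.3 closes the gap in [6] for every $1<p<\infty$. Split both vectors into positive and negative parts. For nonnegative $\boldsymbol a$ and $\boldsymbol b$ in the unit balls of $\ell_p$ and its dual $\ell_{p'}$, take $\boldsymbol c=(1/p,1/p')$. Let the two agents put masses $a_i^p/2$ and $b_i^{p'}/2$ on cell $i$, mass $1/2$ each on a common cell, and the remainder on separate cells. Then $Z=(1+\langle\boldsymbol a,\boldsymbol b\rangle)/2$. Hence $O(\epsilon^{-\max\{2,p\}})$ bits from the first party suffice, whatever the length of the vectors.

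The constants above depend on $M$. The next result is sharp as $M$ grows.

*Theorem VI.4 (Many agents):* Fix $\beta>0$ and $d\ge1$, and let $c_m=1/M$. Let $e_M(\beta)$ be the infimum of the $\eta$ for which some one-shot protocol, with $B_m\le e^{\beta M}$ for all $m$, satisfies $\mathbb P\{|\hat Z-Z|\le\eta\}\ge2/3$ for all densities. Then

$$\lim_{M\to\infty}e_M(\beta)=\tfrac12e^{-\beta}.$$

□

*Remark 3:* The shared seed cannot be dropped. Let two agents each put mass $1/2$ on a common cell and mass $1/2$ on one of $2^n$ other cells. Then $Z\in\{1/2,1\}$ reveals whether their choices agree. With private randomness only, simultaneous equality testing needs $\Omega(\sqrt n)$ bits [17], and $n$ is arbitrary.

## VII. Implementation Aspects

Suppose that $p_m\le Wq$ for all $m$, where $q$ is a common proposal density. The agents draw $\boldsymbol x_1,\boldsymbol x_2,\ldots\sim q$ and unit-rate Poisson arrival times $\Gamma_1<\Gamma_2<\cdots$ from the seed, and set $t_n=\Gamma_nq(\boldsymbol x_n)$. This generates the required process where $q>0$ [13]. For the method of Section V-B, agent $m$ can stop once $\Gamma_n>WN_m$, so it evaluates its density $WN_m$ times on average. The factor $W$ may grow with $d$, but it affects only local computation.

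The family $\mathcal S$ accommodates tree networks. A relay whose subtree is $S$ intersects its own list with those of its children, and forwards the points with $t\le N_Sg_S(\boldsymbol x)$. Its outgoing link then carries at most $N_S$ particles on average. Since $B^\star(c)$ decreases in $c$, the budgets shrink toward the root.

Feedback changes the problem. The center can broadcast $n$ draws from $\bar p=\sum_mc_mp_m$ and ask each agent for its density values, much as in [18]. Since $G\le\bar p$, the importance sampling estimate of $Z(\varphi)$ has variance at most $Z/n$. Thus $O(\zeta^{-1}\epsilon^{-2})$ points suffice for any weights.

## VIII. Conclusion

With a shared seed and fixed weights, the worst-case communication of one-shot GAF is given by (1) up to constants. Coordinating the particles removes the kernel and the effect of dimension on communication. The remaining cost is governed by the weights: an agent of small weight can still exclude a region, and it must describe its density without knowing which regions the others favor. Smaller messages may suffice for restricted families of densities.

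## Appendix: Proofs of Theorems

### Proof of Theorem VI.1

We use the standard bound for the index problem. Suppose that each bit of $\boldsymbol s\in\{0,1\}^n$ can be recovered with probability at least $2/3$ from a $B$-bit message and the seed. For uniform $\boldsymbol s$, independence of the bits and Fano's inequality give

$$B\ge\sum_{i=1}^nI(s_i;\text{message}\mid\text{seed})\ge n\big(1-H_2(1/3)\big)\ge n/13,\tag{6}$$

where $I$ is mutual information and $H_2$ is binary entropy.

Write $c=c_S$. All agents in $S$ hold a density $P$ that depends on $\boldsymbol s$. All others hold a density $Q$ that depends only on the requested index. Both are mixtures of fixed smooth densities with disjoint compact supports, called *cells*. Since the weights sum to one, the mass of $G$ on a cell $a$ is $P(a)^cQ(a)^{1-c}$.

A reference cell $o$ lies where $\varphi=0$, and all other cells lie where $\varphi=1$. Any unassigned mass of $P$ goes to a spare cell on which $Q$ vanishes.

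*Case $c\le1/2$.* Let $n=\lfloor(8\epsilon\zeta)^{-1/c}\rfloor\ge1$. Set $P(o)=(2\zeta)^{1/c}/2$ and $P(i)=s_i/(2n)$ for $i\le n$. For the requested index $i$, set $Q(o)=Q(i)=1/2$. With $y=n^{-c}/2\ge4\epsilon\zeta$, we obtain

$$Z=\zeta+s_iy,\qquad F(\varphi)=\frac{s_iy}{\zeta+s_iy}.$$

We have $(1-\epsilon)(\zeta+y)>(1+\epsilon)\zeta$ and $y/(\zeta+y)>2\epsilon$. Hence an accurate estimate of either quantity reveals $s_i$. By (6), at least $(8\epsilon\zeta)^{-1/c}/26$ bits are needed, which implies (5).

*Case $c>1/2$.* We apply the majority idea of [16] in blocks. Let $k=\lfloor(2\zeta)^{-1/c}\rfloor\ge1$, and let $n$ be the largest odd integer not exceeding $1/(72\epsilon^2)$. The input consists of $\boldsymbol s_1,\dots,\boldsymbol s_k\in\{\pm1\}^n$. There is one cell $(a,\boldsymbol y)$ for each $a\le k$ and $\boldsymbol y\in\{\pm1\}^n$.

The density $P$ puts mass $1/(2k)$ on $o$, and spreads mass $1/2$ uniformly over the cells with $\langle\boldsymbol s_a,\boldsymbol y\rangle>0$. For the requested index $(a,i)$, the density $Q$ puts mass $1/2$ on $o$, and spreads mass $1/2$ uniformly over the cells of block $a$ with $y_i=1$.

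The mass of $G$ on $o$ is $z=k^{-c}/2\ge\zeta$. With $\boldsymbol y$ uniform, its remaining mass is

$$z\,\mathbb P\{\langle\boldsymbol s_a,\boldsymbol y\rangle>0\mid y_i=1\}=z\left(\tfrac12+s_{a,i}\gamma\right),$$

where

$$\gamma=2^{-n}\binom{n-1}{(n-1)/2}\ge\frac1{\sqrt{8n}}\ge3\epsilon.$$

Thus $Z=z(3/2\pm\gamma)$ and $F(\varphi)=1-(3/2\pm\gamma)^{-1}$. The two values of $Z$ are distinguished at relative error $\epsilon$ because $2\gamma>3\epsilon$. The two values of $F(\varphi)$ differ by at least $8\gamma/9>2\epsilon$.

Finally, $k\ge(2\zeta)^{-1/c}/2$ and $n\ge1/(216\epsilon^2)$. By (6), at least $(2\zeta)^{-1/c}\epsilon^{-2}/5616$ bits are needed. Since $2^{-1/c}\ge4\cdot8^{-1/c}$, this implies (5). ⊠

### Proof of Theorem VI.2

The following lemma is also used for Theorem VI.3.

*Lemma A.1:* Let $f$ be a measurable function of a marked point with $0\le f\le w(\boldsymbol x)\mathbb 1\{t\le T(\boldsymbol x)\}$. Then $V=\sum_\xi f(\xi)$ satisfies $\mathbb E|V-\mathbb EV|\le3Z\Delta$.

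*Proof:* By Campbell's formulas, the points with $\boldsymbol x\in\mathcal X$ contribute a sum with mean at most $\int_{\mathcal X}G$ and variance at most $\int_{\mathcal X}Gw$. Its mean absolute deviation is therefore at most

$$\min\left\{2\int_{\mathcal X}G,\ \Big(\int_{\mathcal X}Gw\Big)^{1/2}\right\}.\tag{7}$$

Partition $\{G>0\}$ into sets $\mathcal X_S$ on which $T=N_Sg_S$. Fix $S$, and write $c=c_S$ and $N=N_S$. If $c=1$, then $w=1/N$ on $\mathcal X_S$, and (7) is at most $Z(ZN)^{-1/2}$.

Otherwise, let $\rho=c/(1-c)$, and let $\bar S$ be the complement of $S$. The identity $G=g_S^cg_{\bar S}^{1-c}$ gives $G(G/g_S)^\rho=g_{\bar S}$ on $\{G>0\}$. Hence

$$\int_{\mathcal X_S}Gw^\rho\le N^{-\rho}.\tag{8}$$

If $c\ge1/2$, then $\rho\ge1$, and Hölder's inequality yields $\int_{\mathcal X_S}Gw\le Z^{2-1/c}/N$. So (7) is at most $Z(Z^{1/c}N)^{-1/2}$.

If $c<1/2$, then $\rho<1$. Put $\tau=N^{-c}$, so that $N^{-\rho}=\tau^{1+\rho}$. By (8),

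$$\int_{\mathcal X_S\cap\{w\le\tau\}}Gw\le\tau^2,\qquad\int_{\mathcal X_S\cap\{w>\tau\}}G\le\tau.$$

Applying (7) to the two parts gives $3\tau=3Z(Z^{1/c}N)^{-c}$. Summing over $S$ proves the lemma. ⊠

Campbell's formula gives $\mathbb E\hat Z(\varphi)=\int\varphi wT=Z(\varphi)$, and the lemma gives the first error bound. The second follows from $0\le\hat F(\varphi)\le1$ and

$$Z\big(\hat F(\varphi)-F(\varphi)\big)=\hat F(\varphi)\big(Z-\hat Z(1)\big)+\hat Z(\varphi)-Z(\varphi).$$

⊠

### Proof of Theorem VI.3

It suffices to estimate $Z(\varphi)$ with error $O(\epsilon Z)$ and probability at least $5/6$. Indeed, we can run such a protocol for $\varphi$ and for the constant function 1, with $\epsilon$ replaced by a small constant multiple, and take the ratio. This changes the budgets by constant factors. For the same reason, we may assume that $\delta$ is below a threshold depending only on $\boldsymbol c$.

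Steps 1–4 exclude the case $\boldsymbol c=(1/2,1/2)$, which is treated in Step 6.

*Step 1: Message lengths.* Let $\mathcal E$ be the event that all of the following hold.

- Points whose level is at most $3K_m$ at some agent $m$ have distinct labels.
- No point has a level below $-\Lambda$.
- Each agent $m$ lists at most $2^{K_m-J+1}$ points.
- At every hashed level, $\#\mathcal A_{m,j}\le2^j$.

The first condition involves a Poisson number of points with mean $\delta^{-O(1)}$, so it fails with vanishing probability if $C_0$ is large. The second fails with probability at most $M\delta$. By Chebyshev's inequality, the last two fail with probability $O(\Lambda\delta)$. Hence $\mathbb P(\mathcal E)\to1$ as $\delta\to0$, uniformly in the densities. The event does not depend on the hash functions.

On $\mathcal E$, each listed point costs $O(\Lambda)$ bits, so the list costs $O(2^{K_m})$ bits. At a hashed level $j=K_m-i$, there are at most $(e\,2^{1+Di})^{2^j}$ possible images. The hashed levels therefore cost at most

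$$\sum_{i\ge0}2^{K_m-i}(3+Di)\lesssim2^{K_m}\lesssim B^\star(c_m)$$

bits. Moreover, $\pi_{m,j}\le2^{-1-Di}$.

*Step 2: Sampling error.* Suppose that $(\boldsymbol x,t)$ has level vector $\boldsymbol j$. The probability that all agents keep it, multiplied by $\omega_{\boldsymbol j}$, equals $\varphi(\boldsymbol x)G(\boldsymbol x)/(t\ln2)$. Therefore

$$z_{\boldsymbol j}\triangleq\omega_{\boldsymbol j}\,\mathbb EI_{\boldsymbol j}=\int\varphi(\boldsymbol x)G(\boldsymbol x)\int\mathbb 1\{\boldsymbol j(\boldsymbol x,t)=\boldsymbol j\}\frac{dt}{t\ln2}\,d\boldsymbol x.\tag{9}$$

Doubling $t$ adds $\mathbf 1$ to the level vector and preserves $dt/t$. Hence $z_{\boldsymbol j}$ is constant on orbits. When $G(\boldsymbol x)>0$, exactly one of the points $(\boldsymbol x,2^it)$, $i\in\mathbb Z$, has its level vector in $\mathcal J$. It follows that $\mathbb EX=\sum_{\boldsymbol j\in\mathcal J}z_{\boldsymbol j}=Z(\varphi)$.

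Take $T=\min\{2^{K_0}G,\ \min_m2^{K_m}p_m\}$, which has the form used in Section V-B. A point with level vector in $\mathcal J$ has $t\le T$ by (3). By maximality, either $j_m=K_m$ for some $m$, or $\langle\boldsymbol c,\boldsymbol j\rangle>K_0-1$. In both cases $t>T/4$, and so

$$\omega_{\boldsymbol j}\le\frac{2G}{t\ln2}\le12w.$$

For $Z\ge\zeta$, Lemma A.1 now gives

$$\mathbb E|X-\mathbb EX|\lesssim\epsilon Z.\tag{10}$$

The same bound holds if $\mathcal J$ is replaced by any subset.

*Step 3: A hashed level is accompanied by a listed level.* Let $\boldsymbol j\in\mathcal J$, and suppose that $j_m=K_m-i$ is hashed. Let $u=\min_{l\ne m}j_l$, attained at agent $l$. By (3),

$$(1-c_m)u\le K_0-c_mK_m+c_mi.$$

Substituting (1) gives

$$2^u\le\epsilon^{-\alpha_m}\,2^{ic_m/(1-c_m)},\qquad\alpha_m\triangleq\min\Big\{2,\frac1{1-c_m}\Big\}.\tag{11}$$

Since $i<J$, the right side is at most $\epsilon^{-\alpha_m}\Lambda^{O(1)}$.

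On the other hand, $2^{K_l}\ge\zeta^{-1}\epsilon^{-\max\{2,1/c_l\}}$. At least one of $c_m$ and $c_l$ is below $1/2$, so $\alpha_m<\max\{2,1/c_l\}$. Thus $2^{K_l-u}$ is at least a fixed positive power of $1/\delta$ divided by $\Lambda^{O(1)}$. For small $\delta$, this gives $u\le K_l-J$. Hence level $u$ is listed by agent $l$.

In particular, every point counted by some $I_{\boldsymbol j}$ with $\boldsymbol j\in\mathcal J$ belongs to $\mathcal U$.

*Step 4: Hashing error.* Condition on the marked process, on $\mathcal E$, and on the values of each $h_{m,j}$ on $\mathcal A_{m,j}$. For members of $\mathcal A_{m,j}$, we have $Y_{m,j}(\xi)=1$. For nonmembers at listed levels, we have $Y_{m,j}(\xi)=0$. The remaining variables are independent and centered, with variance

$$\frac{\pi_{m,j}}{1-\pi_{m,j}}\le2^{-D(K_m-j)}\le1.$$

Consequently, $\hat I_{\boldsymbol j}-I_{\boldsymbol j}$ is a sum of independent centered products. There is one product for each point that belongs to all the listed sets specified by $\boldsymbol j$ and misses at least one hashed set.

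Group these points by the first agent $m$ whose set they miss. With $i$, $u$, and $l$ as in Step 3, group $m$ has at most $\#\mathcal A_{l,u}$ terms, each of variance at most $2^{-Di}$. Its expected absolute contribution on $\mathcal E$ is at most

$$2^{-Di/2}\,\mathbb E\sqrt{\#\mathcal A_{l,u}}\le2^{-Di/2}\min\{2^{u/2},2^u\}.$$

Here we used Jensen's inequality and the fact that $\sqrt n\le n$ for integers $n\ge0$.

Fix $m$, $i$, and $u$, and sum $\omega_{\boldsymbol j}$ over the other coordinates, all of which are at least $u$. The resulting geometric series total $O(2^{-c_m(K_m-i)-(1-c_m)u})$. Therefore

$$\mathbb E\{|\hat X-X|\mathbb 1_{\mathcal E}\}\lesssim\sum_m2^{-c_mK_m}\sum_{i=0}^{J-1}2^{(c_m-D/2)i}\sum_u\min\{2^{(c_m-1/2)u},2^{c_mu}\},\tag{12}$$

where $u$ ranges over the integers satisfying (11).

If $c_m<1/2$, the sum over $u$ is bounded, and $2^{-c_mK_m}\le\delta$. If $c_m>1/2$, the sum over $u$ is $\lesssim\epsilon^{1-2c_m}2^{O(i)}$, and $2^{-c_mK_m}\le\zeta\epsilon^{2c_m}$. In both cases, a large enough $D$ makes the term for agent $m$ of order at most $\delta\le\epsilon Z$.

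Together with (10) and Markov's inequality, this proves the theorem when no weight equals $1/2$.

*Step 5: One weight equals $1/2$, and $M\ge3$.* Renumber the agents so that $c_1=1/2$. All other weights are then below $1/2$. The only difficulty is that, for $m=1$, the sum over $u$ in (12) is merely $O(\Lambda)$.

Write $K=K_1=\lceil2\Lambda\rceil$ and $L=\lceil\eta\Lambda\rceil$. Since $K_l\ge\Lambda/c_l$ for $l\ge2$, a small constant $\eta>0$ ensures that

$$L\le K,\qquad K+2L\le K_l-J\quad(l\ge2).\tag{13}$$

Define the *spread* of $\boldsymbol j$ as $\max_{l\ge2}j_l-\min_{l\ge2}j_l$. It is constant on orbits.

Use (4) only for orbits whose spread exceeds $L$. For $m=1$, some coordinate in the geometric series of Step 4 now exceeds $u+L$. This gains a factor $O(2^{-L\min_lc_l})$, which absorbs the factor $\Lambda$. The terms with $m\ne1$ are bounded as before. Hence the total mass (9) of these orbits is estimated with mean error $O(\epsilon Z)$ on $\mathcal E$.

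It remains to estimate the total mass $Z'$ of the orbits with spread at most $L$. Call a point *active* if $\lfloor\log_2t\rfloor$ is divisible by $L$. The agents append this bit to each listed point. Define two vectors indexed by the active points:

- $a(\xi)=2^{-j_1/2}$ if agent 1 keeps $\xi$ and $0\le j_1\le3K$.
- $b(\xi)=\prod_{l\ge2}2^{-c_lj_l}$ if all agents $l\ge2$ keep $\xi$, the spread is at most $L$, and $K\le\min_{l\ge2}j_l<K+L$.

All other entries are zero. Agent 1 knows $\boldsymbol a$. By (13), the center knows $\boldsymbol b$ on $\mathcal E$.

We claim that

$$\Big|\frac2{\ln2}\,\mathbb E\langle\boldsymbol a,\boldsymbol b\rangle-Z'\Big|\lesssim\delta.\tag{14}$$

The condition on $\min_{l\ge2}j_l$ selects $L$ consecutive members of each orbit. Among $L$ consecutive doublings of $t$, exactly one is active. By (9), each orbit would therefore contribute exactly $z_{\boldsymbol j}$ if $j_1$ were unrestricted.

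The restriction $0\le j_1\le3K$ affects only orbits with $|j_1-\min_{l\ge2}j_l|>K$. Represent such an orbit by the vector with $\min_{l\ge2}j_l=0$. Then $\mathbb EI_{\boldsymbol j}\le\min\{2^{j_1},1\}$, so

$$z_{\boldsymbol j}\lesssim2^{-|j_1|/2}\prod_{l\ge2}2^{-c_lj_l}.$$

Summing over $|j_1|>K$ and $j_l\ge0$ gives $O(2^{-K/2})$. This proves (14).

Next, consider any $L$ consecutive levels of any agent $m$. For each $\boldsymbol x$ with $p_m(\boldsymbol x)>0$, the active values of $t$ at these levels have $dt/t$-measure $\ln2$. Since $2^{-j_m}\le p_m(\boldsymbol x)/t$, the expected sum of $2^{-j_m}$ over these active points is at most $\ln2$.

We have $K/L=O(1)$ and $b(\xi)^2\le2^{-\min_{l\ge2}j_l}$. It follows that

$$\mathbb E\|\boldsymbol a\|^2\lesssim1,\qquad\mathbb E\|\boldsymbol b\|^2\lesssim1,\qquad\max_\xi b(\xi)^2\le2^{-K}.$$

By Campbell's formula, the variance of $\langle\boldsymbol a,\boldsymbol b\rangle$ is $\mathbb E\sum_\xi a(\xi)^2b(\xi)^2\lesssim\delta^2$.

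Finally, let the seed contain $n=2^K$ independent standard Gaussian vectors $\boldsymbol v_i$, indexed by labels. Agent 1 sends the signs of $\langle\boldsymbol v_i,\boldsymbol a\rangle$. It also sends $\|\boldsymbol a\|^2$, which takes $O(\Lambda)$ bits on $\mathcal E$, since it is a multiple of $2^{-3K}$ bounded by the number of labels. The center computes

$$\sqrt{\frac\pi2}\,\frac{\|\boldsymbol a\|}n\sum_{i=1}^n\operatorname{sign}\big(\langle\boldsymbol v_i,\boldsymbol a\rangle\big)\,\langle\boldsymbol v_i,\boldsymbol b\rangle.$$

Given the marked process in $\mathcal E$, this has mean $\langle\boldsymbol a,\boldsymbol b\rangle$ and standard deviation $O(\|\boldsymbol a\|\|\boldsymbol b\|/\sqrt n)$. After multiplication by $2/\ln2$, it estimates $Z'$ with mean error $O(\delta)$ on $\mathcal E$. The added cost for agent 1 is $O(2^K)$ bits, as required.

*Step 6: $\boldsymbol c=(1/2,1/2)$.* We use sign projections as in [7]. Put $a=\varphi\sqrt{p_1}$ and $b=\sqrt{p_2}$. Then $Z(\varphi)=\|a\|\cos\theta$, where $\theta$ is their angle in $L^2$. The case $a=0$ is trivial.

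The seed contains $\lceil\delta^{-2}\rceil$ independent Gaussian white noises. Each agent sends the signs of the integrals of its function against them, and agent 1 also sends $\|a\|\le1$ within $\delta$. Each pair of signs differs with probability $\theta/\pi$. The observed frequency therefore determines $\theta$, and hence $Z(\varphi)$, with mean error $O(\delta)$. ⊠

### Proof of Theorem VI.4

In this proof, constants depend only on $\beta$.

*Lower bound.* Let $n=\lfloor13e^{\beta M}\rfloor+1$. Agent 1 puts mass $s_i/n$ on cell $i$, where $\boldsymbol s\in\{0,1\}^n$, and puts the remainder on a spare cell. All other agents put their whole mass on the requested cell $i$. Then $Z=s_in^{-1/M}$. An error below $n^{-1/M}/2$ would reveal $s_i$, contradicting (6). Hence

$$e_M(\beta)\ge\tfrac12n^{-1/M}\to\tfrac12e^{-\beta}.$$

*Upper bound.* Let $N=e^{\beta M}/M^2$. For each point of rank at most $N$, an agent sends a random label of $O(M)$ bits, and $\ln r_m$ within $1/M$. With probability tending to one, the labels are distinct, each agent has at most $2N$ such points, and no rank is below $M^{-2}$. The messages then have length $O(NM)$, which is at most $e^{\beta M}$ for large $M$.

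Let $\bar p=M^{-1}\sum_mp_m$, and let $\mathcal P$ be the set of points with $t\le M\bar p(\boldsymbol x)$. Give each such point the weight $G/(M\bar p)$, which is at most $1/M$. The total weight has mean $Z$ and variance at most $1/M$. Also, $\#\mathcal P$ is Poisson with mean $M$.

The center adds up the weights of the points of $\mathcal P$ that every agent has sent. Both membership and weight are functions of the ranks, because

$$\bar p/t=M^{-1}\sum_mr_m^{-1},\qquad G/t=\prod_mr_m^{-1/M}.$$

Rounding changes each weight by a factor $1+O(1/M)$. It affects membership only when $t/(M\bar p)\in[e^{-1/M},e^{1/M}]$, which holds for $O(1)$ points in expectation. Its total effect therefore tends to zero in probability.

A point of $\mathcal P$ that some agent did not send has $r_m>N$ for that agent. The arithmetic-geometric mean inequality, applied to the other $M-1$ densities, gives

$$\frac G{\bar p}\le\frac M{M-1}\Big(\frac{p_m}{\bar p}\Big)^{1/M}\le\frac M{M-1}\Big(\frac MN\Big)^{1/M}=e^{-\beta}+o(1).$$

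The total missing weight is thus at most $(e^{-\beta}+o(1))\,\#\mathcal P/M$. With probability tending to one, uniformly in the densities, the computed sum lies between $Z-e^{-\beta}-o(1)$ and $Z+o(1)$. Adding $e^{-\beta}/2$ to it gives error at most $e^{-\beta}/2+o(1)$. ⊠
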